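\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{A min-cut theorem for sparse recovery from Kronecker product and tensor network measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kronecker products of small measurement matrices recover hierarchically sparse signals but fail on many other sparse signals. We determine which supports they can recover, for any number of factors and, more generally, for every tensor network format. A dimension count shows that no slice of the support may exceed the capacity of the corresponding cut of the network. We prove that this count is also sufficient once the dimensions along one spanning tree are multiplied by $O(L\log N)$, where $L$ is the number of cores and $N$ the signal length. With Gaussian cores, basis pursuit then recovers each signal that passes the count with high probability. We also give uniform guarantees. A Kronecker product of lossless expanders recovers all such signals simultaneously, which can be certified factor by factor. For every fixed network, we construct deterministic cores with the same property and subpolynomial overhead.
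\end{abstract}

\section{Introduction}

In compressed sensing one observes $y\approx Ax$ for a matrix $A\in\CC^{M\times N}$ with few rows and seeks the sparse vector $x$. The standard decoder is \emph{basis pursuit},
\begin{equation}\label{eq:bp}
 \hat x\in\arg\min\{\|z\|_1:\ \|Az-y\|\le\eta\},
\end{equation}
where $\eta$ bounds the noise. For a matrix with independent Gaussian entries, success depends only on the number of nonzero entries of $x$. For a matrix assembled from small components, it also depends on their positions. This work identifies that dependence.

\subsection{Tensor network measurements}

The basic example is a Kronecker product $A_1\otimes\dots\otimes A_L$, which measures each mode of a tensor separately. It arises, for instance, when many transmitters share a codebook and an antenna array records their superposition. Sums of Kronecker products and tensor trains are more flexible formats in which the factors are coupled by shared indices. All of these are \emph{tensor networks}.

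On arbitrary sparse vectors, a Kronecker product is no better than its weakest factor \cite{JM,DB}. Roth, Flinth, Kueng, Eisert and Wunder showed in Ref.~\cite{Roth} that it does much better on \emph{$(s_1,\dots,s_L)$-sparse} vectors. In the support of such a vector, the $l$-th index takes at most $s_l$ values once the preceding indices are fixed. If each $A_l$ has the restricted isometry property (RIP) of order $s_l$ with constant of order $1/L$, the product is a near isometry on these vectors. The hypothesis can be checked on the factors, but the scheme needs at least of the order of $L^Ls_1\cdots s_L$ rows. Ref.~\cite{Flinth} extends the isometry bound to block-dependent factors.

\subsection{Supports with small slices}

Hierarchical supports are not the only good ones. Dasarathy, Shah, Bhaskar and Nowak \cite{DSBN} recover a matrix with sparse rows and columns from a product of two random binary factors. They leave unequal dimensions and higher-order tensors for future work. This raises a general question: \emph{which supports can a given measurement format recover?}

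There is a simple obstruction. Fix the indices outside a set $J$ of modes. The remaining columns of a Kronecker product span at most $\prod_{l\in J}m_l$ dimensions, where $A_l$ has $m_l$ rows. The support must not have more elements than this in the slice. For a general network, the product is replaced by the capacity of a cut.

We show that there is no other obstruction, up to an overhead in the dimensions. In other words, basis pursuit with a slightly larger matrix, chosen without knowledge of the support, matches every matrix of the given format and every decoder, even if both are tailored to the support. Theorem~\ref{thm:main} proves this for each fixed signal, with Gaussian cores and any number of them. Theorems~\ref{thm:kron} and~\ref{thm:net} prove it for all signals at once.

Our condition is a counting version of the Slepian--Wolf inequalities \cite{SW}, which Han extended to directed networks \cite{Han}. The closest result is that of Bauwens and Zimand \cite{BZ}. They compress each coordinate of a tuple separately and identify the tuple within a list with small slices. The expansion underlying Theorem~\ref{thm:kron} is essentially theirs. Their decoder knows the list, whereas basis pursuit must resolve a superposition with unknown support.

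Cuts are also known to control the rank and entanglement of generic tensor networks \cite{Cui,Hastings,Hayden}, and we use the permutation expansion from that literature. Subspace embedding bounds for Gaussian networks \cite{MS,CDF} depend on a subspace only through its dimension. For fixed $L$, an isometry bound on a single support could also be approached through matrix chaos inequalities \cite{BLNH}, at the price of logarithmic factors whose exponent grows with $L$.

Section~\ref{sec:main} treats Gaussian cores. Section~\ref{sec:check} gives uniform guarantees that can be checked or constructed deterministically.

\section{Main Results}\label{sec:main}

Let $[n]=\{1,\dots,n\}$. Signals are indexed by $\mathcal I=[n_1]\times\dots\times[n_L]$, with $N=|\mathcal I|\ge2$. We allow $n_l=1$. For $\Omega\subseteq\mathcal I$, we write $x_\Omega$ for the restriction of $x$ and $A_\Omega$ for the corresponding columns of $A$. Unmarked norms are Euclidean or operator norms.

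\begin{definition}[Network]
A network $G$ has nodes $0,1,\dots,L$ and a finite family $\mathcal E$ of edges. Node $0$ is the \emph{receiver}. An edge $e$ is a set of at least two nodes and carries an index $\alpha_e\in[r_e]$. A matrix has \emph{format $G$} if there are \emph{cores} $C_1,\dots,C_L$ with
\begin{equation}\label{eq:format}
 A\big((\alpha_e)_{e\ni0},\,i\big)=\sum_{(\alpha_e)_{e\not\ni0}}\ \prod_{l=1}^L C_l\big(i_l,(\alpha_e)_{e\ni l}\big).
\end{equation}
A set $J\subseteq[L]$ \emph{cuts} $e$ if $e$ has nodes both inside and outside $J$. Its \emph{capacity} $c(J)$ is the product of $r_e$ over the edges it cuts.
\end{definition}

The number of rows is $c([L])$. The edges $\{0,l\}$ alone describe a Kronecker product. Adding the edge $[L]$ gives a sum of Kronecker products. Adding instead the \emph{bonds} $\{l,l+1\}$ gives a tensor train.

\begin{definition}[Admissible support]
A \emph{$J$-slice} of a nonempty set $\Omega\subseteq\mathcal I$ is a maximal subset whose elements agree in all coordinates outside $J$. Let $k_J(\Omega)$ be the largest size of a $J$-slice. We call $\Omega$ \emph{admissible for $G$} if
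\begin{equation}\label{eq:cut}
 k_J(\Omega)\le c(J)\quad\text{for all }J\subseteq[L].
\end{equation}
\end{definition}

\begin{proposition}\label{prop:nec}
If $\Omega$ is not admissible for $G$, then $A_\Omega$ has a nontrivial kernel for every $A$ of format $G$.
\end{proposition}
\begin{proof}
Fix the coordinates of $i$ outside $J$. Multiply the cores in $J$ and sum over the edges contained in $J$. This gives a vector in $\CC^{c(J)}$, indexed by the cut edges. Column $i$ is the image of this vector under a linear map that does not depend on $(i_l)_{l\in J}$. Hence the columns in a $J$-slice span at most $c(J)$ dimensions.
\end{proof}

Every signal with inadmissible support thus shares its measurements with a sparser signal.

For the converse, choose any spanning tree on $\{0,\dots,L\}$. The \emph{padded network} $G_\kappa$ is $G$ together with the $L$ tree edges, each of dimension $\kappa$. If the tree runs along existing edges, padding multiplies their dimensions by $\kappa$. A \emph{Gaussian matrix} of a given format has independent standard complex Gaussian core entries and is scaled by $\prod_e r_e^{-1/2}$, the product running over all edges of that format. Then $\EE A^*A=\Id$.

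\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\Omega$ be admissible for $G$, let $A$ be Gaussian of format $G_\kappa$, and let $0<\delta,\varepsilon\le1/2$.
\begin{enumerate}
\item[(i)] If $\kappa\ge CL\delta^{-2}\log(|\Omega|/\varepsilon)$, then $\|A_\Omega^*A_\Omega-\Id\|\le\delta$ with probability at least $1-\varepsilon$.
\item[(ii)] Fix $x\in\CC^N$. If $\kappa\ge CL\log(N/\varepsilon)$, then with probability at least $1-\varepsilon$, for all $y$ with $\|y-Ax\|\le\eta$, every solution of \eqref{eq:bp} satisfies
\[
 \|\hat x-x\|\le C\big(\|x_{\Omega^c}\|_1+\sqrt{|\Omega|}\,\eta\big).
\]
\end{enumerate}
\end{theorem}

Neither the support nor the signs of $x$ are assumed to be random. For $L=1$, the theorem gives the usual $O(|\Omega|\log N)$ rows.

Both parts follow from one moment estimate for $\Delta=A^*A-\Id$. A \emph{diagram} $D$ is a disjoint union of directed paths, each with at least one arc. Number its arcs $u_t\to w_t$ by $t\in[p]$. On each path, one or both endpoints are \emph{pinned} to prescribed elements of $\mathcal I$. All other vertices are \emph{free}. A \emph{labelling} $\omega$ gives each pinned vertex its prescribed value and each free vertex an element of $\Omega$.

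\begin{lemma}\label{lem:mom}
In the setting of Theorem~\ref{thm:main}, if $\kappa\ge Lp$, then
\[
 \sum_\omega\Big|\EE\prod_{t=1}^p\Delta\big(\omega(u_t),\omega(w_t)\big)\Big|\le\Big(\frac{3Lp}{\kappa}\Big)^{p/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: expansion.} First replace $\Delta$ by $A^*A$. Arc $t$ contributes a conjugated copy of every core at its \emph{tail} and an unconjugated copy at its \emph{head}. Wick's formula sums over tuples $\pi=(\pi_1,\dots,\pi_L)$ of permutations of $[p]$, where core $l$ pairs tail $t$ with head $\pi_l(t)$. The common row index pairs tail $t$ with head $t$, so we put $\pi_0=\mathrm{id}$.

For an edge $e$, the matchings $\pi_l$ with $l\in e$ form a bipartite graph on the tails and heads. Call its components \emph{blocks}, and let $o_e$ be their number. The index $\alpha_e$ must be constant on each block. Therefore $\pi$ contributes $\prod_e r_e^{o_e-p}$, with the product over the edges of $G_\kappa$, provided that
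\begin{equation}\label{eq:match}
 \omega(u_t)_l=\omega(w_{\pi_l(t)})_l\quad\text{for all }t\in[p],\ l\in[L].
\end{equation}
Otherwise it contributes zero.

Replacing factor $t$ by the corresponding entry of $\Id$ amounts to keeping the tuples in which every $\pi_l$ fixes $t$. By inclusion--exclusion, the expansion for $\Delta$ is the same sum, restricted to tuples with no common fixed point. All its terms are nonnegative.

Let $n(\pi)$ count the labellings that satisfy \eqref{eq:match}. We will show that
\begin{equation}\label{eq:count}
 n(\pi)\le\prod_{e\in\mathcal E}r_e^{\,p-o_e},
\end{equation}
where the product is over the edges of the unpadded network.

\emph{Step 2: counting in two orders.} For $0\le l\le L$, let $D_l$ have the vertices of $D$ and the arcs $u_t\to w_{\pi_l(t)}$. It has the same in- and out-degrees as $D_0=D$. Its components are thus cycles of inner vertices and paths from a source to a terminal. Condition \eqref{eq:match} says that coordinate $l$ is constant on each component of $D_l$.

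We order the vertices in two ways. Order~1 lists the pinned vertices, the free sources, the free terminals and then the inner vertices. Order~2 exchanges the two middle groups. Fix either order. For a free vertex $w$, let $J_w$ be the set of those $l$ for which $w$ is \emph{first} in its component of $D_l$. Since every path of $D$ has a pinned vertex, $0\notin J_w$.

Now choose the labels in this order. The coordinates of $\omega(w)$ outside $J_w$ are determined by earlier labels, so there are at most $k_{J_w}(\Omega)\le c(J_w)$ choices. Hence $n(\pi)\le\prod_{e\in\mathcal E}r_e^{\nu_e}$, where $\nu_e$ counts the free vertices $w$ such that $J_w$ cuts $e$. By taking the geometric mean over the two orders, \eqref{eq:count} follows from
\begin{equation}\label{eq:nu}
 \nu_e^{(1)}+\nu_e^{(2)}\le2(p-o_e).
\end{equation}

\emph{Step 3: proof of \eqref{eq:nu}.} Fix $e$. A vertex counts towards $\nu_e$ exactly when it is first in $D_l$ for some, but not all, $l\in e$. Form a multigraph on the blocks, with one edge for each inner vertex $w$ of $D$. This edge joins the blocks containing the head and the tail located at $w$. Attach each source or terminal to the block containing its tail or head. For $l\in e$, every component of $D_l$ lies in one component of this multigraph, and every cycle of $D_l$ is a closed trail in it.

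Consider a component $K$ with $o$ blocks, $q$ tails and $a$ sources. Each block has equally many heads and tails. So $K$ has $a$ terminals, $q-a$ edges and cycle rank
\[
 \gamma=q-a-o+1.
\]
It suffices to show that $K$ contributes at most $2(q-o)$ to the left side of \eqref{eq:nu}.

An inner vertex can be first only on a cycle of $D_l$. As an edge of $K$, it is then a loop or closes a cycle with later edges. Inserting the edges in reverse order shows that exactly $\gamma$ edges have this property. Inner vertices therefore contribute at most $2\gamma$.

If $a=0$, the earliest of the inner vertices in $K$ is first for every $l\in e$. It is among those $\gamma$ edges but does not count. The contribution is at most $2(\gamma-1)=2(q-o)$.

If $a\ge1$, then $2\gamma=2(q-o)-2(a-1)$, and we must show that the endpoints contribute at most $2(a-1)$. A free terminal is never first in order~1, and a free source is never first in order~2. So each free endpoint contributes at most one. There are three cases.
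\begin{itemize}
\item If $K$ has at least two pinned endpoints, at most $2a-2$ endpoints are free.
\item If it has none, its sources are always first in order~1 and its terminals are always first in order~2. They contribute nothing.
\item If it has exactly one, assume by symmetry that this is a source. The free sources are always first in order~1, so only the $a$ terminals can count. For $a\ge2$ we have $a\le2(a-1)$. For $a=1$ the terminal always shares a path with the pinned source and does not count.
\end{itemize}
This proves \eqref{eq:nu} and hence \eqref{eq:count}.

\emph{Step 4: summation.} By \eqref{eq:count}, only the weights of the tree edges remain. For a tree edge $e=\{l,l'\}$, put $\tau_e=\pi_l^{-1}\pi_{l'}$. Then $p-o_e=|\tau_e|$, where $|\tau|$ is $p$ minus the number of cycles of $\tau$. Since $\pi_0=\mathrm{id}$, the $\tau_e$ determine $\pi$, and they have no common fixed point either. A permutation $\tau$ moves at most $2|\tau|$ points, so $d=\sum_e|\tau_e|\ge p/2$. Consequently
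\[
 \kappa^{-d}\le(Lp/\kappa)^{p/2}(Lp)^{-d}.
\]
Finally, $\sum_\tau\theta^{|\tau|}=\prod_{j<p}(1+j\theta)\le\exp(\theta p^2/2)$. Applying this with $\theta=1/(Lp)$ to each of the $L$ tree edges bounds the sum of $(Lp)^{-d}$ by $\exp(p/2)\le3^{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta_\Omega=A_\Omega^*A_\Omega-\Id$. A diagonal entry of $\Delta_\Omega^p$ is a sum over the labellings of one path with both endpoints pinned. For even $p$ and $\kappa\ge9Lp/\delta^2$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:tail}
 \PP(\|\Delta_\Omega\|>\delta)\le\delta^{-p}\,\EE\operatorname{Tr}\Delta_\Omega^p\le|\Omega|\,3^{-p/2}.
\end{equation}
Taking $p=2\lceil\log(|\Omega|/\varepsilon)\rceil$ proves (i).

For (ii), we expand a dual certificate in a Neumann series, as in Ref.~\cite{CRT}. Put $\lambda=\lceil4\log(N/\varepsilon)\rceil$ and assume $\kappa\ge576L\lambda$. Let $\sigma$ be the vector of complex signs of $x_\Omega$, with $\operatorname{sgn}0=0$. For a column $a_z$ with $z\notin\Omega$, set
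\[
 X_{z,j}=a_z^*A_\Omega\Delta_\Omega^{j-1}\sigma,\qquad j\ge1.
\]
For $j\le\lambda$, let $q=\lceil\lambda/j\rceil$. Since $\Delta$ is Hermitian, $|X_{z,j}|^{2q}$ is a sum over the labellings of $2q$ paths of length $j$, each with one endpoint pinned to $z$. Its coefficients have modulus at most one. The number of arcs is $p=2qj\in[2\lambda,4\lambda]$, so
\[
 \PP(|X_{z,j}|>4^{-j})\le(48Lp/\kappa)^{p/2}\le3^{-\lambda}.
\]
We also apply \eqref{eq:tail} with $p=2\lambda$ and $\delta=1/4$ to $\Omega$ and to every singleton. Outside an event of probability $N(\lambda+2)3^{-\lambda}\le\varepsilon$, we obtain $\|\Delta_\Omega\|\le1/4$, squared column norms at most $5/4$, and $|X_{z,j}|\le4^{-j}$ for all $z\notin\Omega$ and $j\le\lambda$.

Let $\xi=A_\Omega(\Id+\Delta_\Omega)^{-1}\sigma$ and $v=A^*\xi$. Then $v_\Omega=\sigma$ and $\|\xi\|^2\le\frac43|\Omega|$. For $z\notin\Omega$,
\[
 |v_z|\le\sum_{j\ge1}|X_{z,j}|\le\frac13+\frac54\sqrt N\sum_{j>\lambda}4^{1-j}\le\frac12.
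\]
The error $h=\hat x-x$ satisfies $\|Ah\|\le2\eta$ and $\|x+h\|_1\le\|x\|_1$. Therefore
\begin{align*}
 2\|x_{\Omega^c}\|_1&\ge\operatorname{Re}\langle\sigma,h_\Omega\rangle+\|h_{\Omega^c}\|_1\\
 &\ge-2\eta\|\xi\|+\tfrac12\|h_{\Omega^c}\|_1.
\end{align*}
This bounds $h_{\Omega^c}$. The bound on $h_\Omega$ follows from $\frac12\|h_\Omega\|\le\|A_\Omega h_\Omega\|\le2\eta+2\|h_{\Omega^c}\|_1$.
\end{proof}

The choice of the tree determines where the overhead is paid. A star centred at the receiver keeps a Kronecker product a Kronecker product and enlarges every factor by $\kappa$. A path starting at the receiver turns it into a tensor train and enlarges the total number of rows by $\kappa$ only once.

\begin{corollary}\label{cor:tt}
Let $\kappa=\lceil CL\log(N/\varepsilon)\rceil$. With probability at least $1-\varepsilon$, basis pursuit recovers
\begin{enumerate}
\item[(a)] a given $(s_1,\dots,s_L)$-sparse signal from a Gaussian tensor train with bond dimension $\kappa$ and $\kappa s_1\cdots s_L$ rows;
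\item[(b)] a given $k$-sparse signal from a Gaussian tensor train with bond dimension $\kappa\lceil\sqrt k\rceil$ and $\kappa\lceil\sqrt k\rceil^2$ rows.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), choosing coordinates in increasing order shows that $k_J\le\prod_{l\in J}s_l$. The support is thus admissible for the edges $\{0,l\}$ of dimensions $s_l$. For (b), use the cycle $0,1,\dots,L,0$ with dimensions $\lceil\sqrt k\rceil$, in which every nonempty $J$ cuts at least two edges. In both cases, pad along the path $0,1,\dots,L$.
\end{proof}

For individual signals, part (a) replaces the factor $L^L$ of Ref.~\cite{Roth} by $O(L\log N)$. For bounded $n_l$, the matrix is still described by polynomially many parameters in $L$.

\section{Efficiently checkable uniform recovery}\label{sec:check}

We now ask for one matrix that recovers all admissible signals and whose quality can be read off its components. The usual RIP of the factors does not carry over to all admissible supports. If $B$ has $m$ rows and unit columns, then $\|B_SB_S^*\|_F^2\ge|S|^2/m$. So $B\otimes\bar B$ stretches the squared norm of an identity matrix supported on $S$ by at least $|S|/m$, although this support is admissible up to $|S|=m^2$. Expansion, which is the $\ell_1$ analogue of the RIP \cite{BGIKS}, does carry over.

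\begin{definition}[Expander]
A matrix $B$ is an \emph{$(s,\delta)$-expander} if every column has exactly $d$ nonzero entries, all equal to $1/d$, and $|\Gamma(S)|\ge(1-\delta)d|S|$ for every set $S$ of at most $s$ columns. Here $\Gamma(S)$ is the set of rows in which some column of $S$ is nonzero.
\end{definition}

Expanders with $n$ columns and $O(s\delta^{-2}\log(2n/s))$ rows exist for $s\le n/2$. With $s\,2^{O((\log(\log(n)/\delta))^3)}$ rows, they can be constructed in deterministic polynomial time \cite{CRVW,BGIKS}. For $s>n/2$ we use the identity matrix. In this section, the noise and the constraint in \eqref{eq:bp} are measured in the $\ell_1$-norm.

\begin{theorem}\label{thm:kron}
Let $A=A_1\otimes\dots\otimes A_L$, where each $A_l$ is a $(2s_l,\delta)$-expander with integer $s_l$. If $k_J(\Omega)\le\prod_{l\in J}(\delta s_l)$ for all $J$, then
\begin{equation}\label{eq:nsp}
 \|v_\Omega\|_1\le\|Av\|_1+6L\delta\|v\|_1\quad\text{for all }v\in\CC^N.
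\end{equation}
If $\delta\le1/(24L)$, then for all such $\Omega$, all $x$ and all $y$ with $\|y-Ax\|_1\le\eta$,
\begin{equation}\label{eq:rec}
 \|\hat x-x\|_1\le4\|x_{\Omega^c}\|_1+8\eta.
\end{equation}
\end{theorem}

We need a variant of the estimates in Ref.~\cite{BGIKS}. Write $a\sim u$ if $B_{ua}\ne0$, and let empty maxima be zero.

\begin{lemma}\label{lem:exp}
Let $B$ be a $(2s,\delta)$-expander and $z$ a vector.
\begin{enumerate}
\item[(a)] If $|P|\le2s$, then
\[
 \frac1d\sum_u\max_{a\in P,\,a\sim u}|z_a|\ge(1-\delta)\|z_P\|_1.
\]
\item[(b)] If $|S|\le s$ and $U\subseteq\Gamma(S)$, then
\[
 \frac1d\sum_{u\in U}\max_{a\sim u}|z_a|\le\|(Bz)_U\|_1+3\delta\|z\|_1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply expansion to $\{a\in P:|z_a|>t\}$ and integrate over $t>0$.

For (b), by the triangle inequality it suffices to show that
\[
 \sum_{u\in\Gamma(S)}\Big(\sum_{a\sim u}|z_a|-\max_{a\sim u}|z_a|\Big)\le3\delta d\|z\|_1.
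\]
Let $S_0$ index the $s$ largest entries of $z$, and put $P=S\cup S_0$. With the inner sum and maximum restricted to $P$, the left side is at most $\delta d\|z\|_1$ by (a).

Split the indices outside $P$, in order of decreasing modulus, into groups $S_1,S_2,\dots$ of size $s$, the last possibly smaller. The columns in $S_j$ have at most
\[
 d|S\cup S_j|-|\Gamma(S\cup S_j)|\le2\delta ds
\]
nonzero entries in the rows $\Gamma(S)$. Each of these adds at most $\|z_{S_{j-1}}\|_1/s$. In total they add at most $2\delta d\|z\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kron}]
Call $\Omega$ \emph{hashable} if there are maps $g_l:[n_l]\to[s_l]$ whose product $g_1\times\dots\times g_L$ is injective on $\Omega$. These maps are used only in the analysis, in the spirit of the random partitions of Ref.~\cite{BZ}.

We first prove \eqref{eq:nsp} for hashable sets, with $4L\delta$ in place of $6L\delta$, by induction on $L$. The case $L=0$ is trivial. Write $i=(i',a)$ with $a\in[n_L]$, and put $B=A_L$ and $g'=g_1\times\dots\times g_{L-1}$. For each row $u$ of $B$, define $w_u(i')=\sum_aB_{ua}v(i',a)$.

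Partition $\Omega$ into classes according to $g'(i')$. A class has at most $s_L$ elements, and their last coordinates are distinct. For each $u$ and each class, select an element with $a\sim u$ that maximises $|v|$, if there is one. Let $\Omega_u$ be the set of prefixes $i'$ of the elements selected for $u$. Then $g'$ is injective on $\Omega_u$.

Apply Lemma~\ref{lem:exp}(a) to each class. Then apply Lemma~\ref{lem:exp}(b) to each vector $v(i',\cdot)$, with $S=\{a:(i',a)\in\Omega\}$ and $U=\{u:i'\in\Omega_u\}$. This gives
\begin{align*}
 (1-\delta)\|v_\Omega\|_1&\le\frac1d\sum_u\ \sum_{i\text{ selected for }u}|v_i|\\
 &\le\sum_u\|(w_u)_{\Omega_u}\|_1+3\delta\|v\|_1.
\end{align*}
The induction hypothesis for each $w_u$, together with $\sum_u\|w_u\|_1\le\|v\|_1$, completes the step.

Now let $\Omega$ be as in the theorem. We may assume $L\delta\le1$. Choose the $g_l$ independently and uniformly at random. Two indices that differ exactly on $J$ collide with probability $\prod_{l\in J}s_l^{-1}$. A given element of $\Omega$ thus collides with some other element with probability at most
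\[
 \sum_{J\ne\emptyset}k_J(\Omega)\prod_{l\in J}s_l^{-1}\le(1+\delta)^L-1\le2L\delta.
\]
For some choice of the maps, the colliding elements carry at most $2L\delta\|v\|_1$ of the $\ell_1$-norm of $v$. The remaining elements form a hashable set, and \eqref{eq:nsp} follows.

Finally, minimality of $\hat x$ gives $\|h\|_1\le2\|h_\Omega\|_1+2\|x_{\Omega^c}\|_1$ for $h=\hat x-x$. By \eqref{eq:nsp}, $\|h_\Omega\|_1\le2\eta+\frac14\|h\|_1$. Together these yield \eqref{eq:rec}.
\end{proof}

As in Ref.~\cite{Roth}, the hypothesis can be certified by exhaustive search on each small factor. The conclusion now determines the sample complexity of Kronecker measurements for every sparsity model.

\begin{corollary}\label{cor:model}
Let $\mathcal F$ be any family of supports. Let the positive integers $m_1,\dots,m_L$ minimise $M^*=\prod_lm_l$ subject to
\[
 \prod_{l\in J}m_l\ge\max_{\Omega\in\mathcal F}k_J(\Omega)\quad\text{for all }J.
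\]
Every Kronecker product that is injective on each $\Omega\in\mathcal F$ has at least $M^*$ rows. Some Kronecker product with $O(L^3m_l\log(2n_l))$ rows in factor $l$ satisfies \eqref{eq:rec} for all $\Omega\in\mathcal F$.
\end{corollary}
\begin{proof}
Use Proposition~\ref{prop:nec}, and Theorem~\ref{thm:kron} with $\delta=1/(24L)$ and $s_l=m_l/\delta$.
\end{proof}

For example, take all supports with $k_J\le s^{|J|}$ for every $J$, where $n_l\ge s^L$. The smallest hierarchical model containing them has sparsities $(s^L,s^{L-1},\dots,s)$, so the hierarchical RIP requires at least $s^{L(L+1)/2}$ rows. For fixed $L$, Corollary~\ref{cor:model} needs $s^L$ rows up to logarithms.

The uniform guarantee extends to every format.

\begin{theorem}\label{thm:net}
Fix the nodes and edges of a network. For all dimensions $n_l$ and $r_e$, and every spanning tree, there is a matrix of format $G_\kappa$ with $\kappa\le(\log 2N)^{O(1)}$ such that noiseless basis pursuit satisfies
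\[
 \|\hat x-x\|_1\le4\|x_{\Omega^c}\|_1
\]
for all $x$ and all $\Omega$ admissible for $G$. With $\kappa\le2^{O((\log\log 8N)^3)}$, the cores can be computed deterministically in time polynomial in their size. The constants depend only on $L$ and $|\mathcal E|$.
\end{theorem}

We reduce this to Theorem~\ref{thm:kron} by splitting the support according to how many bits each core must send to the receiver. Let $f(J)$ be the sum of $\lfloor\log_2r_e\rfloor$ over the edges cut by $J$. As a cut function, $f$ is submodular. Write $R(J)=\sum_{l\in J}R_l$. Let $\mathcal R$ be the set of $R\in\{0,\dots,\lceil\log_2N\rceil\}^L$ with $R(J)\le f(J)$ for all $J$.

We use Frank's separation theorem \cite{Frank}: if $h$ is supermodular, $\bar f$ is submodular, $h\le\bar f$ and both vanish on $\emptyset$, then some $\rho\in\mathbb R^L$ satisfies $h(J)\le\rho(J)\le\bar f(J)$ for all $J$. Separating source rates from cut capacities in this way goes back to Ref.~\cite{Han}.

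\begin{lemma}\label{lem:split}
Put $\beta=L^2+|\mathcal E|+1$. Every admissible $\Omega$ can be partitioned into sets $\Omega_R$, $R\in\mathcal R$, such that each nonempty part satisfies $k_J(\Omega_R)\le2^{R(J)+\beta|J|}$ for all $J$.
\end{lemma}
\begin{proof}
For $i\in\Omega$, let $k_J(i)$ be the size of the $J$-slice containing $i$. For all $I$ and $J$,
\[
 \sum_{i\in\Omega}\frac{k_I(i)\,k_J(i)}{k_{I\cup J}(i)\,k_{I\cap J}(i)}\le|\Omega|.
\]
Indeed, within an $(I\cup J)$-slice $Q$, each $(I\cap J)$-slice is the intersection of an $I$-slice $P$ and a $J$-slice $P'$, and it contributes $|P||P'|/|Q|$. The sum over all pairs $P,P'$ is $|Q|$.

Summing over $I$ and $J$, we find an $i\in\Omega$ for which all these ratios are at most $4^L$. Define
\[
 h(J)=\log_2k_J(i)+2L\tbinom{|J|}2-(\beta-1)|J|.
\]
This function is supermodular, because
\[
 \tbinom{|I\cup J|}2+\tbinom{|I\cap J|}2-\tbinom{|I|}2-\tbinom{|J|}2=|I\setminus J|\,|J\setminus I|
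\]
is at least one for incomparable sets. For $\emptyset\ne J\subseteq J'$, admissibility gives $h(J)\le\log_2k_{J'}(i)-|\mathcal E|\le f(J')$. Hence $h\le\bar f$ for the submodular function $\bar f(J)=\min_{J'\supseteq J}f(J')$.

Take $\rho$ from the separation theorem, and let $R_l$ be $\lfloor\rho_l\rfloor$ clipped to the interval $[0,\lceil\log_2N\rceil]$. With $J^+=\{l\in J:\rho_l>0\}$, we have
\[
 R(J)\le\rho(J^+)\le\bar f(J^+)\le f(J),
\]
so $R\in\mathcal R$. Moreover $k_J(i)\le2^{R(J)+\beta|J|}$. This follows from $h(J)\le\rho(J)$, or from $k_J(i)\le N$ if a coordinate in $J$ was clipped from above.

Move $i$ to $\Omega_R$ and repeat with the remaining set, which is still admissible. When the first element of a $J$-slice of $\Omega_R$ was moved, the whole slice was still present. The bound for that element therefore bounds the slice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
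Put $\delta=1/(24L|\mathcal R|)$. For $R\in\mathcal R$, let $A_{l,R}$ be a $(2^{R_l+\beta+1}/\delta,\delta)$-expander with $n_l$ columns. After adding zero rows, we can take it to have $2^{R_l+b}$ rows, where $2^b\le(\log2N)^{O(1)}$. In the explicit case, $2^b\le2^{O((\log\log8N)^3)}$. Let $A_R=\bigotimes_lA_{l,R}$. For admissible $\Omega$, Lemma~\ref{lem:split} and Theorem~\ref{thm:kron} give
\[
 \|v_\Omega\|_1\le\sum_{R\in\mathcal R}\|A_Rv\|_1+\tfrac14\|v\|_1.
\]
As before, this yields the recovery bound for any matrix that contains the rows of all $A_R$. It remains to realise such a matrix in the format $G_\kappa$ with $\kappa=|\mathcal R|\,2^{Lb}$.

Restrict each original edge to $2^{\lfloor\log_2r_e\rfloor}$ index values and regard it as a bundle of one-bit wires. Each tree edge carries $Lb$ wires and a label in $\mathcal R$. A core vanishes unless all its tree edges carry the same label.

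Fix a label $R$. Every nonempty $J$ cuts a tree edge, so it cuts at least $f(J)+Lb\ge R(J)+b|J|$ wires. Apply the integral max-flow min-cut theorem to the incidence graph of nodes and wires, giving each wire capacity one. We obtain $R_l+b$ paths from each node $l$ to the receiver, with no wire used twice. End each path at its first wire that meets the receiver.

For this label, let core $l$ take the value $A_{l,R}(u_l,i_l)$, where $u_l$ is the bit string on the first wires of its own paths. Multiply this by the indicator that its unused wires carry zero and that every path through $l$ carries the same bit in and out. The strings $u_1,\dots,u_L$ then determine all wires and appear in the row index. Hence the nonzero rows of \eqref{eq:format} in which every label is $R$ are exactly the nonzero rows of $A_R$.
\end{proof}

Uniformity has a cost in these results. The overhead of Theorem~\ref{thm:kron} is paid in every factor, and that of Theorem~\ref{thm:net} is small only when the number of cores is bounded.

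\section{Conclusions}

Up to the stated overheads, a tensor network format can recover a support exactly when its slices fit through the cuts of the network. Hierarchical sparsity under Kronecker measurements is one instance of this rule. Basis pursuit attains it without knowing the sparsity model, for each signal with Gaussian cores and for all signals with cores built from expanders.

Our uniform guarantees are in the $\ell_1$-norm. We have not shown that a single matrix with comparable dimensions is a Euclidean near isometry on all admissible supports at once. Nor have we obtained uniform stable recovery with the $O(L\log N)$ padding of Theorem~\ref{thm:main}.

\end{document}
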